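# Cluster methods for the approximation of MTTA in large systems of sparsely interconnected components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean time to absorption (MTTA) of a continuous time Markov chain made of $k$ interacting components, which is absorbed when all of them have failed. Masetti and Robol gave a linearly convergent tensor iteration for this measure, with no bound on its rate or its cost. We assume that the size of a component, the number of its neighbors and the transition rates are bounded. We give a deterministic method that converges linearly at a rate independent of $k$, and reaches relative error $\varepsilon$ in $O(k(k/\varepsilon)^\eta)$ operations, in two cases. In the first, every working component fails directly at rate at least $\mu$ and repairs by neighbors have strength $\beta<\mu$; the other synchronizations need not be weak. In the second, the isolated components have lifetimes with uniform exponential tails and all synchronizations are sufficiently weak; then $\eta$ tends to zero with their strength.

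We also prove that for each $\beta>\mu$, with suitable bounds on size, degree and rates, approximating the MTTA is NP-hard. On expander topologies, arbitrarily weak synchronizations can force tensor-train ranks $\exp(ck^{1/4})$ on every approximation of the vector of MTTAs that is accurate in the maximum norm.

## 1. Introduction

Dependability models are often built by composing small continuous time Markov chains (CTMCs), one for each part of a system. Such a description is short, but the chain it defines is not. One hundred components with three states each give more than $10^{47}$ states, so not even one probability vector can be stored.

The Stochastic Automata Network (SAN) formalism [PS00] compresses the generator, and low-rank tensor formats have been used to compress the vectors, first for steady-state problems [KM14, BDKO17]. Masetti and Robol [MR19] extended this approach to the MTTA; see also [MRCD19]. They split the generator into local and synchronization parts and sum a Neumann series in the tensor-train (TT) format. Their main theorem states that the series converges if every state has a direct transition to the absorbing state. It bounds neither the rate nor the ranks, and they leave open how weak coupling is related to the ranks.

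Later work settles parts of the question. Georg et al. [GGK+20] prove convergence of a related series, with numerical evidence for low ranks. Rank bounds are known for well-conditioned operators of low rank [KU14] and for nearest neighbor chains [GMSU26]. Mackay et al. [MKVK26] construct low-rank approximations of one-dimensional Markovian evolutions. On general bounded-degree graphs, Wild and Alhambra [WA22] simulate quantum dynamics for short times, whereas absorption typically takes a time of order $\log k$. Inference in unrestricted factored CTMCs is NP-hard [SS14].

The aim of this paper is a convergence theorem that controls both the rate and the cost, on every topology of bounded degree, for bounded component sizes and rates. Theorem 4.8 provides it in two cases: components that can fail directly and are repaired more slowly than they fail, and weakly coupled components whose lifetimes have exponential tails. To our knowledge, no deterministic polynomial bound was known in either case. Plain simulation is also polynomial here, but it is randomized and its cost grows as $\varepsilon^{-2}$. For sufficiently weak coupling our cost is almost linear in $k$ and grows as an arbitrarily small power of $1/\varepsilon$.

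Several ingredients are borrowed. Truncated cluster expansions are an established algorithmic tool [PR17, HPR20], and we evaluate ours in the linked-cluster form of [RBS06]. The extrapolation step is in the spirit of lossy population recovery [MS13] and of Barvinok's interpolation method [Bar16]. The main new step is a bound on the expansion that is uniform in time, holds for all $\beta<\mu$, and needs no smallness of the other synchronizations.

Section 2 fixes the model and Section 3 collects the analytic tools. Section 4 presents the algorithm and proves its convergence. Section 5 contains the two lower bounds, Section 6 revisits the case study of [MR19], and Section 7 concludes.

## 2. Stochastic Automata Networks

Let $V=\{1,\dots,k\}$. Component $i$ has a state set $\mathcal S_i$ with $2\le|\mathcal S_i|\le n$. One state, denoted by $0$, is *failed*, and the others are *working*.

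A transition $a$ has a support $V_a\subseteq V$, a rate $\lambda_a>0$ and a map $\phi_a$ of $\prod_{i\in V_a}\mathcal S_i$ into itself, with $\phi_a(0,\dots,0)=(0,\dots,0)$. The map fixes the states in which $a$ is not enabled. An event with several outcomes is split into several transitions, and transitions with the same support and map are merged. The generator acts by
$$
(Qf)(s)=\sum_a\lambda_a\big(f(\phi_a(s))-f(s)\big).
$$
A transition is *local* if $|V_a|=1$, and a *synchronization* otherwise. It is a *repair* if it can take some component from $0$ to a working state. Every repair is a synchronization.

Two components are neighbors if they lie in a common support. We assume that each component has at most $d$ neighbors, with $d\ge1$, and that for all $j$
$$
\sum_{a:\,j\in V_a}\lambda_a\le\Lambda,\qquad
\sum_{a:\,j\in V_a}(|V_a|-1)\lambda_a\le\sigma,\qquad
\sum_{\text{repairs }a:\,j\in V_a}(|V_a|-1)\lambda_a\le\beta .
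$$
Here $\sigma>0$, and one can always take $\sigma=d\Lambda$.

The chain $X_t$ starts from a given state $s^0$ different from the absorbing state $\mathbf 0=(0,\dots,0)$. Let $N(s)$ be the number of working components in $s$, and set
$$
F(t)=\mathbb P(X_t=\mathbf 0),\qquad \mathrm{MTTA}=\int_0^\infty(1-F(t))\,dt .
$$
A working component is involved in transitions at rate at most $\Lambda$, so $\mathrm{MTTA}\ge1/\Lambda$.

We work under one of two hypotheses, with $\mu>0$.

**(A) Subcritical repairs.** From every working state of every component, local transitions lead directly to $0$ at rate at least $\mu$. Moreover, $\beta<\mu$.

**(B) Loose interconnections.** A component run with its local transitions only, from any state, is working at time $t$ with probability at most $Ke^{-\mu t}$. Moreover, $\sigma\le\sigma_0\mu$, where $\sigma_0=\sigma_0(n,d,K)>0$ is given by Lemma 4.3.

From now on the unit of time is chosen so that $\mu=1$. Constants may depend on $n,d,\Lambda,\sigma,\beta,K$, but never on $k$, on the topology or on $s^0$.

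## 3. Cluster expansions

We shall reach $F$ through the generating function
$$
G_t(\xi)=\mathbb E\,(1-\xi)^{N(X_t)} .
$$
It is a polynomial in $\xi$, with $G_t(1)=F(t)$ and $|G_t(\xi)|\le1$ for $|1-\xi|\le1$. The three tools below serve to expand it for small $\xi$, to pass to $\xi=1$, and to integrate in time.

### 3.1. Connected sets

Let $\Gamma$ be a finite graph with degrees at most $D-1$. Two sets of vertices *touch* if they contain equal or adjacent vertices. Connected sets are nonempty by convention. A complex function $w$ on the sets of vertices is *multiplicative* if $w(\emptyset)=1$ and $w(U\cup U')=w(U)w(U')$ whenever $U$ and $U'$ do not touch. We put $Z(U)=\sum_{U'\subseteq U}w(U')$.

**Lemma 3.1 (Kotecký and Preiss [KP86]).** *Let $w$ be multiplicative and $\alpha_0,\alpha>0$. Assume that for every vertex $x$*
$$
\sum_{U\ni x,\ U\text{ connected}}|w(U)|\,e^{(\alpha_0+\alpha)|U|}\le\alpha_0/D .
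$$
*Then there are numbers $\Phi(U)$ such that, for all $U$ and $x$,*
$$
Z(U)=\exp\sum_{U'\subseteq U}\Phi(U'),\qquad \sum_{U\ni x}|\Phi(U)|\,e^{\alpha|U|}\le\alpha_0 .
$$
*Moreover, $\Phi(U)=0$ unless $U$ is connected and is a union of connected sets of nonzero weight.*

This is the theorem of [KP86] with the connected sets as polymers, touching as incompatibility, and the functions $\alpha_0|U|$ and $\alpha|U|$. Clusters with the same union have been collected, and the cluster estimate has been applied to the polymer $\{x\}$.

We also use the following fact [PR17]. In a graph of maximum degree $d$, at most $(ed)^q$ connected sets of size $q$ contain a given vertex, and they can be listed in time $C(d)^q$.

### 3.2. Extrapolation

Given $0<\xi_0\le1/2$ and $m\ge1$, put $r=1-\xi_0/2$ and, for $0\le j<m$,
$$
z_j=\tfrac13e^{2\pi\mathrm ij/m},\qquad \xi_j=1-\frac{r+z_j}{1+rz_j},\qquad c_j=\frac1m\sum_{l=0}^{m-1}(-r/z_j)^l .
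$$

**Lemma 3.2.** *We have $|\xi_j|\le\xi_0$, $|1-\xi_j|\le1$, $\sum_j|c_j|\le3^m/2$, and*
$$
\Big|F(t)-\sum_jc_jG_t(\xi_j)\Big|\le\frac{2r^m}{1-r}.
$$

*Proof.* The map $\psi(z)=(r+z)/(1+rz)$ preserves the closed unit disc, and $|\xi_j|=(1-r)|1-z_j|/|1+rz_j|\le2(1-r)$. Also, $\sum_j|c_j|\le\sum_{l<m}3^l$.

Write $g(z)=G_t(1-\psi(z))=\sum_qg_qz^q$. Then $g(-r)=F(t)$, and $|g_q|\le1$ by Cauchy's estimate. With $l=q\bmod m$ we have $\sum_jc_jz_j^q=(-r)^l3^{-(q-l)}$. This number equals $(-r)^q$ for $q<m$, and has modulus at most $r^q$ for all $q$. The error is therefore at most $2\sum_{q\ge m}r^q$. ∎

### 3.3. Quadrature

**Lemma 3.3.** *Let $u_*=2^{-d-2}/\Lambda$. Divide $[0,T]$ into $\lceil T/u_*\rceil$ equal intervals and use the $p$-point Gauss–Legendre rule on each. The resulting error in $\int_0^TF$ is at most $4^{1-p}T$.*

*Proof.* For $0\le u\le u_*$ let $\theta=\frac12+2^{d+1}\Lambda u\le1$ and $v_u(s)=\theta^{N(s)}$. Row $s$ of the entrywise modulus $|Q|$ has sum at most $2\Lambda N(s)$. It is supported on states with at least $N(s)-d-1$ working components. Hence
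$$
(|Q|v_u)(s)\le2\Lambda N(s)\,\theta^{N(s)-d-1}\le\partial_uv_u(s).
$$
Since $v_0$ dominates the indicator $e_{\mathbf 0}$ of the absorbing state, $e^{u|Q|}e_{\mathbf 0}\le v_u\le1$ entrywise. Thus $F(t+z)=(e^{tQ}e^{zQ}e_{\mathbf 0})(s^0)$ has modulus at most $1$ for $t\ge0$ and complex $|z|\le u_*$.

On each interval, the Taylor polynomial of degree $2p-1$ at the midpoint then approximates $F$ within $2\cdot4^{-p}$. The rule is exact for this polynomial and has positive weights. ∎

## 4. Computing the MTTA

We first look at the iteration of [MR19]. Write $Q=R+W+\Delta$, where $R$ and $W$ contain the off-diagonal local and synchronization rates and $\Delta$ is diagonal. The splitting is $Q_1=R-\gamma I$, $Q_2=Q-Q_1$, with $\gamma\ge\|\Delta\|_\infty$. With hats denoting restriction to the states other than $\mathbf 0$, the iteration matrix is $M=-\hat Q_1^{-1}\hat Q_2$.

The hypothesis in [MR19], a direct transition to $\mathbf 0$ from every state, cannot hold when $k>d+1$. Classical $M$-matrix theory shows that it is not needed, but also that the convergence is slow.

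**Lemma 4.1.** *If $\mathbf 0$ is reachable from every state, the spectral radius of $M$ lies in $[1-\Lambda/\gamma,\,1)$. Under (A) or (B), we have $\gamma\ge k$.*

*Proof.* The matrix $-\hat Q$ is a nonsingular $M$-matrix and $\hat Q_2\ge0$. So $-\hat Q_1$ is one too, the splitting is regular, and the spectral radius is below $1$ [BP94]. From $-\hat Q_1^{-1}\ge\gamma^{-1}I$ we get $M\ge\hat Q_2/\gamma$. The diagonal entry of the latter at a state with $N(s)=1$ is at least $1-\Lambda/\gamma$. Finally, under either hypothesis every working local state has local exit rate at least $1$. ∎

Repeated squaring compensates for this rate, as observed in [MR19], but it does not control the ranks (see Section 5.2). We therefore avoid vectors indexed by the global states altogether.

To each $B\subseteq V$ we will attach a CTMC $X^B$ on the components in $B$, with at most $(n+1)^{|B|}$ states, exit rates $O(|B|)$, and $X^V=X$. Let $G^B_t(\xi)=\mathbb E(1-\xi)^{N(X^B_t)}$. We say that these chains give a *local expansion* with radius $\xi_0\in(0,1/2]$ and rate $\rho\in(0,1)$ if the following holds. For all $t>0$ and $|\xi|\le\xi_0$ there are numbers $\Psi(A)$, zero unless $A\subseteq V$ is connected, such that
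$$
G_t^B(\xi)=\exp\sum_{A\subseteq B}\Psi(A),\qquad |G^B_t(\xi)|\ge e^{-2|B|},\qquad \sum_{|A|>\ell}|\Psi(A)|\le k\rho^\ell\quad(\ell\ge1). \tag{1}
$$
We will also need constants $K$ and $c_0>0$ with
$$
1-F(t)\le Kk\,e^{-c_0t}. \tag{2}
$$

**Algorithm 1** (approximation of order $\ell$).

1. Set $\delta=\rho^\ell$, $T=c_0^{-1}\ln(1/\delta)$, $p=\lceil\ln(1/\delta)\rceil$ and $m=\lceil\frac12\log_3(1/\delta)\rceil$.
2. Take $\xi_j,c_j$ from Lemma 3.2, and the nodes $t_h$ and weights $q_h$ from Lemma 3.3.
3. For all $h$ and $j$, compute
$$
\tilde G_{hj}=\prod_{A\text{ connected},\ |A|\le\ell}\ \ \prod_{B\subseteq A}G^B_{t_h}(\xi_j)^{(-1)^{|A\setminus B|}} .
$$
4. Return $\mathrm{MTTA}_\ell=\sum_hq_h\big(1-\operatorname{Re}\sum_jc_j\tilde G_{hj}\big)$.

**Lemma 4.2.** *Assume (1) and (2), and put $\bar\rho=\rho^\vartheta$ with $\vartheta=\frac14\log_3(1/r)$. For $\ell\ge1$ with $k\bar\rho^\ell\le1$,*
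$$
|\mathrm{MTTA}_\ell-\mathrm{MTTA}|\le Ck\bar\rho^{\ell}\,\mathrm{MTTA}.
$$
*This accuracy is attained with $O(kC_0^\ell)$ operations on numbers with $O(\ell)$ digits, where $C_0$ depends only on $n$ and $d$.*

*Proof.* Möbius inversion in (1) gives $\tilde G_{hj}=\exp\sum_{|A|\le\ell}\Psi(A)$. Since $|G_{t_h}(\xi_j)|\le1$ and $k\delta\le1$, we get $|\tilde G_{hj}-G_{t_h}(\xi_j)|\le e^{k\delta}-1\le2k\delta$. By (2) and Lemmas 3.2 and 3.3, the absolute error is at most
$$
\frac{Kk\delta}{c_0}+T\Big(4^{1-p}+\frac{2r^m}{1-r}+3^mk\delta\Big).
$$
Here $4^{-p}\le\delta$, $r^m\le\delta^{2\vartheta}$, $3^m\delta\le3\delta^{1/2}$ and $\vartheta<1/4$. As $T\delta^\vartheta$ is bounded, the error is $O(k\delta^\vartheta)$. It remains to recall that $\mathrm{MTTA}\ge1/\Lambda$.

For the cost, there are $O(\ell^3)$ pairs $(h,j)$, each with at most $k\ell(2ed)^\ell$ factors. Each factor has modulus at least $e^{-2\ell}$, and $\log k=O(\ell)$, so it suffices to know it to $O(\ell)$ digits. This requires applying the exponential of a scaled generator of order at most $(n+1)^\ell$ and norm $O(\ell^2)$. Uniformization does so with $O(\ell^2)$ matrix-vector products. ∎

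We now establish (1) and (2) under each hypothesis.

### 4.1. Loose interconnections

Under (B), let $X^B$ be the network formed by the components in $B$ and the transitions with $V_a\subseteq B$. The proof below uses the splitting into local and synchronization parts, measured in a norm suggested by the duality method of Holley and Stroock [HS79].

**Lemma 4.3.** *There is $\sigma_0=\sigma_0(n,d,K)\in(0,1)$ such that (B) implies (1) and (2), with $\xi_0=c_0=1/2$ and $\rho=\sigma^{1/(2d+2)}$.*

*Proof.* Let $Q^{(i)}$ be the local generator of component $i$. For $g:\mathcal S_i\to\mathbb C$ with $g(0)=0$, put $\|g\|_i=\sup_{u\ge0}e^u\|e^{uQ^{(i)}}g\|_\infty$. Then
$$
\|g\|_\infty\le\|g\|_i\le K\|g\|_\infty,\qquad \|e^{uQ^{(i)}}g\|_i\le e^{-u}\|g\|_i .
$$
Fix $A\subseteq V$. A *monomial* is a function $c\prod_{i\in J}g_i(s_i)$ with $J\subseteq A$ and $g_i(0)=0$. Its cost is $|c|\prod_i\|g_i\|_i$. Let $\|f\|$ be the infimum of the total cost over all representations of $f$ as a sum of monomials. This is a norm, and $\|f\|_\infty\le\|f\|$.

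The indicator of a single local state has norm at most $1+K$. For a synchronization with $V_a\subseteq A$, let $L_af=f\circ\phi_a-f$. Expanding the dependence on $V_a$ in indicators shows that $\|L_a\|\le C_1:=2(n(1+K))^{d+1}$. Moreover, $L_a$ annihilates the monomials with $J\cap V_a=\emptyset$.

Let $y_*=(C_1\sigma)^{-1/(d+1)}$, and take $\sigma_0$ so small that $y_*\ge2$. For complex $|y_i|\le y_*$ define
$$
Q(y)=\bigoplus_{i\in A}Q^{(i)}+\sum_{a:\ V_a\subseteq A,\ |V_a|\ge2}\Big(\prod_{i\in V_a}y_i\Big)\lambda_aL_a .
$$
The second term maps a monomial of cost $1$ to a function of norm at most $|J|$. So $e^{hQ(y)}$ maps it to a function of norm at most $e^{-h|J|}+h|J|+O(h^2)=1+O(h^2)$. Letting $h\to0$ with $A$ fixed, we obtain $\|e^{tQ(y)}\|\le1$ for all $t\ge0$.

For $A=V$ and $y=(1,\dots,1)$, the term $h|J|$ improves to $h|J|/2$. The functions vanishing at $\mathbf 0$ form an invariant subspace, in which only monomials with $J\ne\emptyset$ are needed. On it, $\|e^{tQ}\|\le e^{-t/2}$. Since $\|N\|\le Kk$, this gives (2).

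Now let $|\xi|\le1/2$, and abbreviate $G^B=G^B_t(\xi)$. We have $|G^{\{i\}}|\ge1/2$, so we may define
$$
Z(B)=G^B\Big/\prod_{i\in B}G^{\{i\}},\qquad w(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}Z(B).
$$
On the graph of neighbors $Z$ is multiplicative, hence so is $w$, and $Z(B)=\sum_{A\subseteq B}w(A)$.

Let $f=\prod_{i\in A}(1-\xi\mathbf 1[s_i\ne0])$ and $H(y)=(e^{tQ(y)}f)(s^0)$. The function $H$ is entire and bounded by $(1+K/2)^{|A|}$ on the polydisc $|y_i|\le y_*$. At the indicator vector of $B$ it equals $Z(B)\prod_{i\in A}G^{\{i\}}$. Its alternating sum over $\{0,1\}^A$ is the sum of the Taylor coefficients in which every exponent is positive. Cauchy's estimate yields
$$
|w(A)|\le\Big(\frac{2+K}{y_*-1}\Big)^{|A|}.
$$
The base is $O(\rho^2)$ as $\sigma\to0$. So for small $\sigma_0$ Lemma 3.1 applies with $D=d+1$, $\alpha_0=1$ and $e^{-\alpha}=\rho$. We obtain (1) by taking $\Psi=\Phi$ and adding $\log G^{\{i\}}$ on the singletons. ∎

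### 4.2. Subcritical repairs

Assume (A). A repair increases $N$ by at most $|V_a|-1$, and only if one of its components is working. Hence $QN\le-(1-\beta)N$, and (2) holds with $K=1$ and $c_0=1-\beta$.

We rewrite the local generator of each component as a *reset*, which has rate $1$ and sends every state to $0$, plus other local transitions.

Strong synchronizations cannot simply be dropped at the boundary of $B$. We use instead a symbol $\star$ for an unknown state, as in bounding chains [Hub04]. The chain $X^B$ starts from $s^0$ on $B$, and the components outside $B$ always hold $\star$. When a transition $a$ fires, each $j\in V_a\cap B$ receives:

1. the value $0$, if $a$ is a reset, or if $a$ is not a repair and $j$ holds $0$;
2. otherwise $\star$, if some component of $V_a$ holds $\star$;
3. otherwise the value prescribed by $\phi_a$.

The symbol $\star$ does not count as working.

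We analyze these chains in the graphical representation [Har78], following dependencies backwards in time as in [LS16]. Fix $t>0$ and give each transition an independent Poisson clock on $(0,t]$. Almost surely the rings occur at distinct, non-integer times. A ring of a reset is a *cut*. A ring of a synchronization is a *link*, which is *red* for a repair and *grey* otherwise.

A *path* is a right-continuous step function $\pi:[u_0,u_1]\to V$ with two properties for each $u\in(u_0,u_1]$. There is no cut at the point $(\pi(u),u)$, and $\pi(u-)\neq\pi(u)$ only if a link at time $u$ involves both components. We read paths downwards, from the top $u_1$ to the bottom $u_0$. A path is *red* if all its jumps use red links. It is a *dependence path* if $X_{u-}(\pi(u))\ne0$ at each time $u$ at which it jumps along a grey link.

The *cell* $(j,b)$, for $1\le b\le\lceil t\rceil$, consists of the points $(j,u)$ with $\max(1,\lceil u\rceil)=b$. We call $b$ its *block*. Distinct cells are adjacent if their blocks differ by at most $1$ and their components are equal or neighbors. This defines a graph $\Gamma$, with $D=3(d+1)$.

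Let $U_i$ be the set of cells visited by the dependence paths with top $(i,t)$. It is connected and contains the *top cell* $(i,\lceil t\rceil)$. For $S\subseteq V$, let $U_S=\bigcup_{i\in S}U_i$, and let $Y_S$ be the indicator that all components in $S$ are working at time $t$. Define
$$
w(U)=\sum_{S\subseteq V}(-\xi)^{|S|}\,\mathbb E\big[Y_S\mathbf 1[U_S=U]\big]. \tag{3}
$$

**Lemma 4.4.** *The function $w$ is multiplicative, and $G^B_t(\xi)=Z(B\times\{1,\dots,\lceil t\rceil\})$.*

*Proof.* For a set $U$ of cells, define a process $X^U$ by forcing $\star$ at the points outside $U$ and using rules 1–3 inside. We claim that $X^U_u(j)=X_u(j)$ if all dependence paths with top $(j,u)$ stay in $U$, and that $X^U_u(j)=\star$ otherwise.

This follows by induction over the rings and the integer times. At a cut, only the trivial path remains. At another local ring, or on passing an integer time, the paths continue on $j$. At a red link they continue on every component of the link. At a grey link they always continue on $j$, and they continue on the other components exactly when $X_{u-}(j)\ne0$. In each case the definition of $X^U$ gives the claimed value.

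It follows that
$$
Z(U)=\sum_S(-\xi)^{|S|}\,\mathbb E\big[Y_S\mathbf 1[U_S\subseteq U]\big]=\mathbb E(1-\xi)^{N(X^U_t)},
$$
which is the second assertion.

The variable $Y_S\mathbf 1[U_S=U]$ is determined by the processes $X^{U'}$ with $U'\subseteq U$. It thus depends only on the rings that involve a point of $U$. If $U$ and $U'$ do not touch, these two families of rings are independent. As each $U_i$ is connected, $U_S=U\cup U'$ holds exactly when $S$ splits, according to its top cells, into $S_1$ and $S_2$ with $U_{S_1}=U$ and $U_{S_2}=U'$. Hence (3) factorizes. ∎

To apply Lemma 3.1, we will certify that $U_S$ is connected by means of disjoint paths, and then count the certificates. This follows the pattern of the tree-graph inequalities [AN84].

Let $b_0\ge1$ be an integer, to be chosen later. A path is *tame* if all its jumps at times greater than $b_0$ are red. The *route* $P$ of a path is the sequence of cells it visits, and $|P|$ is the number of terms. Each step of a route is either vertical, $(j,b)\to(j,b-1)$, or horizontal, $(j,b)\to(j',b)$.

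Let $\beta_{jj'}$ and $\sigma_{jj'}$ be the total rates of the repairs and of the synchronizations involving both $j$ and $j'\ne j$. These matrices are symmetric, with row sums at most $\beta$ and $\sigma$.

A *piece* is a route labeled with one of five kinds: *red*, *stem*, *tame*, *$S$-token* or *$E$-token*. A stem has at least $b_0$ vertical steps, and a token has a single cell. A piece with $L$ vertical steps, and $p_b$ horizontal steps in block $b$, has weight
$$
\omega(P)=e^{-\max(L-1,0)}\prod_b\frac1{p_b!}\prod_{\text{horizontal steps }j\to j'}\beta_{jj'} .
$$
For tame pieces, $\beta_{jj'}$ is replaced by $\sigma_{jj'}$ in the blocks $b\le b_0$.

A finite set of pieces is *realized* if its pieces with more than one cell are the routes of pairwise disjoint paths, no two of which jump at the same link. The paths must be tame for tame pieces, and red for red pieces and stems.

Since $\beta<1$, we can fix $\kappa>0$ with $c_1:=1-\kappa-\beta e^\kappa>0$.

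**Lemma 4.5.** *A set of pieces is realized with probability at most $\prod_P\omega(P)$. Moreover, uniformly in $t$ and in the cell $x$, the sum $\sum_{P\ni x}\omega(P)e^{\kappa|P|}$ is at most*

- *a constant $C_2$ independent of $b_0$, over the red pieces;*
- *a quantity $\epsilon(b_0)$ that tends to $0$ as $b_0\to\infty$, over the stems;*
- *a finite constant $C_3(b_0)$, over the tame pieces.*

*Proof.* Consider the tuples of distinct links, one for each horizontal step, correctly ordered in time along each route. By the multivariate Mecke formula for Poisson processes, their expected number is at most the product of the rates and of the factors $1/p_b!$. A tuple determines each path in the $\max(L-1,0)$ blocks that its route crosses completely. The cuts are independent of the links. So if these portions of paths are disjoint, they avoid the cuts with probability $\prod_Pe^{-\max(L-1,0)}$. This proves the first claim.

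Now sum over the red routes through $x$ with $L$ vertical steps. The block of $x$ can be any of the $L+1$ blocks of the route. We choose the horizontal steps moving away from $x$ in both directions. Each block then contributes at most $\exp(\beta e^\kappa)$, with the block of $x$ counted twice. The sum is at most
$$
(L+1)\,e^{\kappa(L+1)-(L-1)+\beta e^\kappa(L+2)}\le e^3(L+1)e^{-c_1L}.
$$
We sum this over $L\ge0$ for red pieces and over $L\ge b_0$ for stems. Tame pieces cost an extra factor of at most $\exp(\sigma e^\kappa(b_0+1))$. ∎

The next lemma deals with the grey jumps at late times. Each of them starts from a working component, which is joined to time $0$ by a long red path. Such paths can replace the jumps in the certificate.

**Lemma 4.6.** *Let $S\neq\emptyset$, let $E$ be a set of cells, and put $\nu=|S|+|E|$. Suppose that $U_S$ is connected and contains $E$ and a cell $x$. Then there is a realized set of pieces with the following properties:*

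- *its union is connected and contains $x$;*
- *its $S$-tokens are the top cells of $S$, and its $E$-tokens are the cells of $E$;*
- *if it has $f$ stems, it has at most $5f+12\nu$ red pieces and at most $4\nu$ tame pieces.*

*Proof.* **Selected paths.** The graph on $S$ that joins $i$ and $i'$ when $U_i$ and $U_{i'}$ touch is connected. Take a spanning tree. For each of its edges, select two dependence paths, with tops $(i,t)$ and $(i',t)$, whose bottom cells touch. For each cell of $E\cup\{x\}$, select a dependence path from $S\times\{t\}$ that ends in that cell. At most $2\nu$ paths are selected, and every point of $S\times\{t\}$ is the top of one of them.

If a selected path has a grey jump at a time greater than $b_0$, let $u$ be the smallest such time. Its restriction to $[u,t]$ is its *upper part*. The rest, starting just below $u$, is its *lower part*. A path without such a jump is its own lower part. Lower parts are tame.

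**Ancestral lines.** A point is *live* if it is the top of a red path that reaches time $0$. If $X_u(j)\ne0$, then $(j,u)$ is live. This holds by induction on the rings, because a component can start working only at a red link involving a working component. All points of an upper part are live: going down from such a point, the path is red until its next grey jump, and that jump starts from a live point.

The *ancestral line* of a live point is the following red path to time $0$. At every red link involving its current component, it moves to the component of the link with smallest index among those that are live just below the link. The component it reaches at time $0$ is the *root* of the point. Two lines that share a point, or jump at the same link, coincide from there down. Lines with different roots are therefore disjoint and jump at different links.

**Initial pieces.** Let $f$ be the number of different roots of the points on the upper parts. For each root, take the ancestral line of one such point, and make its route a stem. These stems are distinct and realized.

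Form a graph on the roots, with an edge whenever the root changes from one to the other along an upper part. Take a spanning forest. For each edge of the forest, choose two points on either side of a corresponding change, close enough for their cells to touch. Call these points *special*, together with the two ends of each upper part.

Take as one-cell red pieces the cells of the special points and the top and bottom cells of the selected paths. There are at most $2f+6\nu$ of them. Add the tokens, which sit on some of these cells. Call *islands* the maximal connected subsets of the union of the current pieces. Initially there are at most $3f+6\nu$ islands.

**Merging islands.** Suppose that the route of some path touches two different islands. Take a shortest contiguous subroute $x_1,\dots,x_q$ that does so, and add it as a piece. The number of islands decreases. We check that the piece is new and that the set of pieces remains realized.

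If $q=1$, the cell touches two islands, so it belongs to none. If $q\ge2$, each of $x_1,\dots,x_{q-1}$ and $x_2,\dots,x_q$ touches at most one island. Hence no island touches both sequences, and in particular no island touches two consecutive cells. It follows that the subroute has no cell in an island. It also shares no link with an earlier piece, because that piece would touch both cells of the corresponding step.

We first apply this operation to the ancestral lines of the special points, for as long as possible. This adds at most $3f+6\nu$ red pieces. Afterwards, each special point lies in the same island as the stem with its root. By the choice of the forest, the two ends of an upper part and the stems of all its roots lie in one island. So every island contains the top or bottom cell of a selected path, and at most $4\nu$ islands are left.

We then apply the operation to the lower parts, for as long as possible. This adds at most $4\nu$ tame pieces. Now the two ends of each selected path lie in the same island. By the choice of the spanning tree on $S$, only one island remains. ∎

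**Lemma 4.7.** *Under (A), the chains $X^B$ give a local expansion whose radius and rate depend only on $d$, $\sigma$ and $\beta$.*

*Proof.* Let $\eta_1,\eta_2,\zeta\in(0,1]$. Define the activity $h(P)$ as $\omega(P)$ multiplied by $\eta_1$ for red pieces, by $\eta_1^{-5}$ for stems, by $\eta_2$ for tame pieces, and by $\zeta\eta_1^{-12}\eta_2^{-4}$ for tokens. Choose, in this order, $\eta_1$ small, $b_0$ large, $\eta_2$ small and $\zeta$ small. By Lemma 4.5 we can ensure that for every cell $x$
$$
\sum_{P\ni x}h(P)e^{\kappa|P|}\le\eta_1C_2+\eta_1^{-5}\epsilon(b_0)+\eta_2C_3(b_0)+2e^\kappa\zeta\eta_1^{-12}\eta_2^{-4}\le\frac\kappa D. \tag{4}
$$

Let $s_q(P)$ be the sum of $\prod_{P'\ne P}h(P')$ over the sets of at most $q$ pieces that contain $P$ and have connected union. We claim that $s_q(P)\le e^{\kappa|P|}$. This is clear for $q=1$. Removing $P$ from such a set leaves groups with connected union, each containing a piece that touches $P$. At most $D|P|$ cells touch $P$, so induction and (4) give
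$$
s_q(P)\le\prod_{P'\text{ touching }P}\big(1+h(P')s_{q-1}(P')\big)\le e^{\kappa|P|}.
$$
By (4) again, the sum of $\prod h(P)$ over all sets of pieces whose union is connected and contains $x$ is at most $\kappa/D\le1$.

A set of pieces as in Lemma 4.6 determines $(S,E)$ through its tokens. Its counts imply $\zeta^\nu\prod\omega(P)\le\prod h(P)$. Lemmas 4.5 and 4.6 therefore give
$$
\sum_{S\ne\emptyset}\sum_E\zeta^{|S|+|E|}\,\mathbb P\big(U_S\text{ is connected and contains }E\cup\{x\}\big)\le1. \tag{5}
$$

Set $\alpha=\frac12\ln(1+\zeta)$ and $\xi_0=\zeta\alpha/D$. Then $e^{2\alpha|U|}=\sum_{E\subseteq U}\zeta^{|E|}$. For $|\xi|\le\xi_0$ and $S\ne\emptyset$ we also have $|\xi|^{|S|}\le\zeta^{|S|}\alpha/D$. From (3) and (5),
$$
\sum_{U\ni x,\ U\text{ connected}}|w(U)|\,e^{2\alpha|U|}\le\alpha/D .
$$
So Lemma 3.1 applies with $\alpha_0=\alpha$.

Let $\Psi(A)$ be the sum of $\Phi(U)$ over the sets $U$ whose projection on $V$ is $A$. The projection of a connected set $U$ is connected and has at most $|U|$ elements. Every nonempty $U$ with $w(U)\ne0$ contains a top cell, and hence so does every $U$ with $\Phi(U)\ne0$. We use Lemma 4.4 and sum the estimate of Lemma 3.1 over the top cells. This yields (1) with $\rho=e^{-\alpha}$. ∎

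### 4.3. The convergence theorem

**Theorem 4.8.** *Fix $n,d,\Lambda$. Consider the networks with these bounds that satisfy (A) with a fixed $\beta<\mu$, or (B) with fixed $K$ and $\sigma$. There are $\bar\rho<1$ and $C$, independent of $k$, of the topology and of the initial state, such that*
$$
|\mathrm{MTTA}_\ell-\mathrm{MTTA}|\le Ck\bar\rho^{\ell}\,\mathrm{MTTA}\qquad\text{for all }\ell\ge1\text{ with }k\bar\rho^\ell\le1 .
$$
*The approximation of order $\ell$ costs $O(kC_0^\ell)$ operations, with $C_0=C_0(n,d)$. Relative error $\varepsilon\in(0,1)$ is thus reached deterministically in*
$$
O\big(k\,(k/\varepsilon)^\eta\big)\ \text{operations},\qquad \eta=\frac{\ln C_0}{\ln(1/\bar\rho)} .
$$
*Under (B), $\eta\le C'(n,d)/\ln(\mu/\sigma)$.*

*Proof.* Combine Lemma 4.2 with Lemma 4.3, or with Lemma 4.7 and the bound (2) proved at the start of Section 4.2. We may assume $C\ge1$. Then take $\ell=\lceil\ln(Ck/\varepsilon)/\ln(1/\bar\rho)\rceil$. Under (B) we have $\xi_0=1/2$, so $\vartheta$ is an absolute constant and $\bar\rho=\sigma^{\vartheta/(2d+2)}$. ∎

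## 5. Computational remarks

The two results of this section use the graphs of [LPS88]. For each prime $p\equiv1\pmod 4$, these are $(p+1)$-regular graphs with second eigenvalue at most $2\sqrt p$. One with at least a prescribed number of vertices can be constructed in time polynomial in that number. In such a graph on $v$ vertices, the number of edges leaving a set of $z$ vertices is at least [AM85]
$$
(p+1-2\sqrt p)\,z\,(1-z/v). \tag{6}
$$

### 5.1. The threshold on repairs

The bound $\beta<\mu$ in (A) cannot be relaxed to any larger multiple of $\mu$, unless P = NP. The survival estimate in the proof is the one used for epidemics in [GMT05].

**Theorem 5.1.** *For every $\beta>\mu$ there are $d$, $\Lambda$ and $c>0$ with the following property. It is NP-hard to approximate the MTTA within a factor $e^{ck}$ for networks with $n=4$, bounds $d,\Lambda,\beta$, and direct local failures at rate $\mu$.*

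*Proof.* Since $\beta>1$, we can choose $p$ and a rational $\lambda\le1$ with $\lambda(p+2)\le\beta$ and $\lambda(p+1-2\sqrt p)>1$. We reduce from the satisfiability of a circuit with $m$ nodes, and with fan-in and fan-out at most $2$.

Each node is a component with states $0,?,\mathsf F,\mathsf T$, initially $?$. An input moves from $?$ to each truth value at rate $1$. A gate moves from $?$ to its correct value at rate $1$, provided that all its inputs hold truth values. None of these transitions is a repair.

Add a graph as above, with $v\ge m^2$ vertices and $v$ polynomial in $m$. Its vertices are components with states $0,1$, initially $0$. Each edge turns $(1,0)$ and $(0,1)$ into $(1,1)$ at rate $\lambda$. One more transition, of rate $\lambda$, sets a fixed vertex to $1$ if the output gate holds $\mathsf T$. Finally, give every component a reset. Then $k=m+v$, the repairs satisfy the bound $\beta$, and $d,\Lambda$ depend only on $p$.

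If the circuit is unsatisfiable, no vertex ever works. Hence $\mathrm{MTTA}\le1+\ln k$.

Suppose that it is satisfiable. With probability at least $(\lambda/(\Lambda m))^{m+1}$, the first $m+1$ state changes evaluate a satisfying assignment and activate the fixed vertex. Let $z$ be the number of working vertices. It decreases by one at rate $z$. By (6) there are constants $\tau>1$ and $c'>0$ such that it increases by one at rate at least $\tau z$ while $z\le z_*:=\lfloor c'v\rfloor$. So $\tau^{-z}$ is a supermartingale until $z$ hits $0$ or $z_*$.

Consequently, $z$ goes from $1$ to $z_*$ with probability at least $1-1/\tau$. From $z_*-1$, it hits $0$ before $z_*$ with probability at most $\tau^{1-z_*}$. Every holding time has mean at least $1/(\Lambda k)$, and so
$$
\mathrm{MTTA}\ge\Big(\frac\lambda{\Lambda m}\Big)^{m+1}\frac{(1-1/\tau)\,\tau^{z_*-1}}{\Lambda k}.
$$
As $v\ge m^2$, this is at least $e^{3ck}$ for some $c>0$ and all large $m$. An approximation within $e^{ck}$ distinguishes the two cases. ∎

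### 5.2. Ranks in the tensor-train format

Let $x(s)$ be the MTTA from the state $s$. Up to its sign and one entry, $x$ is the vector that Algorithms 1 and 2 of [MR19] store in the TT format. The next result shows that weak coupling does not keep its ranks low, whatever the ordering of the components.

Take the graphs above with $p=5$ and $k$ vertices. Each vertex has states $0,1,2$. State $1$ fails at rate $1$, and state $2$ fails at rate $8$. Each edge turns $(2,2)$ into $(1,1)$ at rate $\theta>0$. These networks have $\beta=0$ and $\sigma=6\theta$. For small $\theta$, Theorem 4.8 therefore approximates any entry of $x$ in time almost linear in $k$.

**Theorem 5.2.** *There is $c>0$ such that the following holds for every $\theta>0$ and all sufficiently large networks of this family. If $\|\tilde x-x\|_\infty\le\|x\|_\infty/20$, then $\tilde x$ has a TT-rank of at least $\exp(ck^{1/4})$ in every ordering of the components.*

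*Proof.* There are no repairs and all failure rates are at least $1$. Hence $\|x\|_\infty=H_k:=\sum_{i\le k}1/i$, attained at $(1,\dots,1)$.

Cut the ordering in the middle. The TT-rank at this cut is the rank $\varrho$ of the corresponding unfolding of $\tilde x$. By (6), a number of edges proportional to $k$ cross the cut. A greedy choice among them gives an induced matching with $q^2$ edges, where $q\ge c'\sqrt k$. Divide it into $q$ groups of $q$ edges.

For $I,J\subseteq\{1,\dots,q\}$, put in state $2$ the left endpoints of the groups in $I$ and the right endpoints of the groups in $J$. Put all other components in state $0$. These states index a $2^q\times2^q$ submatrix of the unfolding.

If $I\cap J=\emptyset$, no synchronization is ever enabled, so $x\le H_k/8$. Otherwise there are at least $q$ independent pairs in state $(2,2)$. Each reaches $(1,1)$ with probability $\theta/(\theta+16)$, and then survives for at least an exponential time of mean $1$. Thus $x\ge(1-o(1))\ln q\ge(\frac12-o(1))H_k$.

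For large $k$, the entries of $\tilde x/H_k$ lie in $[-0.05,\,0.175]$ in the first case and in $[0.44,\,1.05]$ in the second. Fix a polynomial, of degree $g$ say, that is within $1/10$ of $0$ on the first interval and within $1/10$ of $1$ on the second. Applied entrywise to the submatrix, it gives a matrix of rank at most $(\varrho+1)^g$ whose entries are within $1/10$ of $\mathbf 1[I\cap J\ne\emptyset]$. Every such matrix has rank $2^{\Omega(\sqrt q)}$ [Raz03, She11], and the claim follows. ∎

*Remark 5.3.* Theorem 5.2 concerns the column vector $x$ and the maximum norm. We make no claim about the row vector used in Algorithm 3 of [MR19].

## 6. Case study

In the cyber-physical model of [MR19], each component consists of a mechanical part and a control unit. A control failure spreads to other control units according to a $0/1$ matrix $\mathcal T$. A component is failed when its mechanical part is. This can happen through a local transition from both working states, and nothing is ever repaired.

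No transition makes two mechanical parts fail, so the hypothesis of the convergence theorem in [MR19] does not hold in this model for $k\ge2$. Hypothesis (A) does hold, with $\beta=0$ and with $\mu$ the smallest mechanical failure rate. Suppose that the rows and columns of $\mathcal T$ have a bounded number of ones, and that all rates lie in a fixed compact interval of positive numbers. Then Theorem 4.8 approximates the MTTA in time polynomial in $k$ and $1/\varepsilon$, even if control failures are much faster than mechanical ones.

The experiments in [MR19] use random topologies and rates that grow with the index of the component. Our constants are not uniform in $k$ for that choice.

## 7. Conclusions

For networks with bounded component size, degree and rates that satisfy (A) or (B), the MTTA has a linearly convergent approximation whose rate is independent of the number of components and whose total cost is polynomial. The threshold in (A) is sharp unless P = NP. In general, the same cost cannot be obtained by storing the vector of MTTAs in the TT format with accuracy in the maximum norm.

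The results are theoretical. The exponent that our proof gives under (A) is very large, the constant $\sigma_0$ is small, and we have not implemented the method. Two cases remain open: the critical case $\beta=\mu$, and strongly coupled components that can fail only through several stages.
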